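# On the Interplay between Graph Structure and Accuracy in Poisson Learning: Uniform Convergence and the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Poisson learning classifies the vertices of a graph from very few labels by solving a graph Poisson equation whose sources are the labels. We study it on $n$ points drawn from a smooth density in dimension $d\ge2$ and joined when they lie within distance $\varepsilon$. First, we prove that the solution converges uniformly away from the labelled points, at rate $\varepsilon+\sqrt{\log n/(n\varepsilon^d)}$, for all bandwidths above the connectivity scale. This settles a conjecture of Calder, Cook, Thorpe and Slepčev (2020). Second, we show that on a bounded domain the expected $L^1$ error is of order $\varepsilon+1/(n\varepsilon^d)$. Our upper and lower bounds match up to a logarithm and an arbitrarily small power of $\varepsilon$, and they match exactly when $n\varepsilon^{d+2}\ge\log n$. The optimal error is therefore $n^{-1/(d+1)+o(1)}$. The best earlier bound for general densities was about $\varepsilon^{1/(d+2)}$, for $\varepsilon$ above about $n^{-1/(3d)}$. The proof views the algorithm as a stack of propagation layers and controls each range of depths through the decay of the graph spectrum.

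## 1. Introduction

Graph-based semi-supervised learning spreads a few labels over a similarity graph. The classical method extends the labels harmonically (Zhu et al., 2003), but it degenerates to a constant when labels are scarce (Nadler et al., 2009). Poisson learning (Calder et al., 2020) avoids this by treating the labels as sources and sinks. It has become a standard method at very low label rates.

Its theoretical justification is a continuum limit. On a random geometric graph, the output should approach the solution of an elliptic equation with point sources. That solution is singular at every label, so the usual consistency arguments for graph Laplacians do not apply.

**Existing Gap.** Calder et al. (2020, Conjecture B.1) conjectured almost sure uniform convergence away from the labels. Bungert et al. (2024) proved convergence in $L^1$ on Euclidean domains. Up to logarithms, their rate is $\varepsilon^{1/(d+2)}$ for general densities and nearly $\varepsilon^{2/(d+4)}$ for the uniform density. It requires $\varepsilon\gg(\log n/n)^{a}$ with $a\approx1/(3d)$. To our knowledge, the conjecture, the true rate and the behaviour on sparser graphs have all remained open. We ask:

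> *On which graphs does Poisson learning converge uniformly, and how small can its error be made by choosing the graph?*

**Contribution.** Our use of stacked layers (Lemma A.3 and Proposition 4.5) echoes the approach of Su and Wu (2025) to graph neural networks. They pass from graph structure to an algorithm's error through spectral decay, treat the head and the tail of the spectrum separately, and observe that stacking layers sharpens the decay. We study Poisson learning and obtain three results.

1. We prove a pointwise error bound that holds down to the connectivity scale, on bounded domains and closed manifolds (Theorem 4.1). It implies the conjecture (Corollary 4.2).
2. We prove nearly matching upper and lower bounds on the $L^1$ error for every such bandwidth on a bounded domain (Theorem 4.3). The exponent of $n$ improves from about $1/(3d(d+2))$ to the optimal value $1/(d+1)$.
3. We show that $O(\varepsilon^{-2}\log(1/\varepsilon))$ propagation layers attain this accuracy, and that further layers do no harm (Proposition 4.5).

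## 2. Related Work

**Theory of Graph-Based Learning.** The closest work is Bungert et al. (2024). They mollify the sources with the graph heat kernel and derive fine asymptotics for that kernel. We also smooth the sources by propagation, but we need only upper bounds on the kernel. They work under finite regularity assumptions, while we assume smoothness, as the conjecture does.

Rates are known for related problems without point sources, including eigenvectors (Calder and García Trillos, 2022) and Laplace learning with many labels (Calder et al., 2023). Calder et al. (2022) prove Lipschitz estimates on sufficiently dense graphs. Armstrong and Venkatraman (2023) develop quantitative homogenization on homogeneous Poisson clouds. We use neither regularity theory.

**Graph Spectrum and Learning Algorithms.** Su and Wu (2025) compare SGD with ridge regression under polynomial spectral decay. They do not consider Poisson learning or continuum limits, and we invoke none of their theorems. Here the decay is derived from the geometry of the graph (Lemma A.3). The tail of the spectrum produces a spike at each label, which we remove exactly. Deeper layers retain a smaller head, whose contribution we sum over dyadic depths. Related Sobolev and heat kernel estimates appear in Mercer and van Gennip (2026) and Gupta et al. (2026).

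**Analytic Tools.** Several classical ideas enter the proofs.

- The heat bound follows Nash (1958), and its gradient version follows Stein (1970).
- Duality for point sources comes from finite element analysis (Scott, 1973; Casas, 1985).
- The use of the geodesic flow follows Burago et al. (2014).
- Caccioppoli inequalities and absorption in weighted maxima are standard in elliptic theory.

## 3. Preliminaries

**Notation.** We write $|x-y|$ for Euclidean distance. For functions on the vertices, $\langle v,v'\rangle=\frac1n\sum_iv_iv_i'$ and $\|v\|_r^r=\frac1n\sum_i|v_i|^r$. Functions on $\Omega$ are identified with their restrictions to the vertices. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the domain, density, kernel, labels and fixed exponents, but never on $n$ or $\varepsilon$.

**Assumption 3.1.** Let $d\ge2$. The set $\Omega$ is either the closure of a bounded connected smooth domain in $\mathbb R^d$, or a compact connected smooth $d$-dimensional submanifold of Euclidean space without boundary. The probability measure $\mu=\rho\,dx$ has a smooth positive density on $\Omega$.

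**Assumption 3.2.** The kernel $\eta:[0,\infty)\to[0,\infty)$ has bounded variation, vanishes on $(1,\infty)$ and is bounded below by a positive constant on $[0,\frac12]$. It is normalized by $\int_{\mathbb R^d}\eta(|\zeta|)d\zeta=1$.

**Assumption 3.3.** The labelled set $\Gamma=\{z_1,\dots,z_m\}\subset\Omega\setminus\partial\Omega$ is fixed. The vertices $x_1,\dots,x_n$ are either i.i.d. from $\mu$, or consist of $\Gamma$ and $n-m$ i.i.d. points. Each $z_j$ is represented by a vertex $i(j)$ within distance $\varepsilon$ of it, for example the nearest one.

**Graph.** Put $\eta_\varepsilon(x,y)=\varepsilon^{-d}\eta(|x-y|/\varepsilon)$ and $\sigma=\int\eta(|\zeta|)\zeta_1^2d\zeta$. Define
$$w_{ij}=\eta_\varepsilon(x_i,x_j),\qquad \deg_i=\frac1n\sum_jw_{ij},\qquad Lv(i)=\frac{2}{\sigma n\varepsilon^2}\sum_jw_{ij}(v_i-v_j).$$
Two small parameters govern the error:
$$\kappa=\sqrt{\frac{\log n}{n\varepsilon^d}},\qquad\delta=\varepsilon+\kappa .$$

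**Poisson Learning.** Each $z_j$ carries a real label, and $b_j$ is that label minus the average label. Thus $\sum_jb_j=0$. We assume the labels are not all equal, and we discard sources with $b_j=0$. The algorithm returns the solution of
$$Lu_n=\sum_jb_j\,n\mathbf 1_{i(j)},\qquad\langle\deg,u_n\rangle=0 .$$
With several classes, one such equation is solved for each class.

**Learning Problem.** The continuum target $u$ satisfies $\int u\rho^2dx=0$ and
$$\int_\Omega\nabla u\cdot\nabla\varphi\,\rho^2dx=\sum_jb_j\varphi(z_j)\quad\text{for all smooth }\varphi .$$
Since $u$ is infinite on $\Gamma$, we measure the $L^1$ error by
$$\mathrm{Err}=\frac1n\sum_{i:\ \operatorname{dist}(x_i,\Gamma)\ge2\varepsilon}|u_n(i)-u(x_i)| .$$

## 4. Main Results

**Result Overview.** Spectral decay gives a gradient bound for the graph solution that is uniform in $n$ and $\varepsilon$. We pair this bound with the regularity of a continuum dual problem to obtain a pointwise estimate. Feeding that estimate back into the duality argument squares the sampling error. An energy identity then shows that both remaining terms are necessary. All proofs are in the appendices.

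### 4.1 Pointwise Error Profile

**Theorem 4.1 (Pointwise Error).** Fix $\gamma\in(0,1)$. Suppose Assumptions 3.1–3.3 hold and $\delta$ is below a small constant. There is an event $\mathcal G$ of probability at least $1-n^{-4}$ on which the graph is connected and
$$|u_n(i)-u(x_i)|\lesssim(\varepsilon+\kappa)\operatorname{dist}(x_i,\Gamma)^{1-d-\gamma}$$
at every vertex with $\operatorname{dist}(x_i,\Gamma)\ge2\varepsilon$. In particular, $\mathrm{Err}\lesssim\varepsilon+\kappa$ on $\mathcal G$.

The Borel–Cantelli lemma gives the conjecture of Calder et al. (2020).

**Corollary 4.2 (Uniform Convergence).** If $\varepsilon_n\to0$ and $n\varepsilon_n^d/\log n\to\infty$, then almost surely, for every $R>0$,
$$\max_{i:\ \operatorname{dist}(x_i,\Gamma)\ge R}|u_n(i)-u(x_i)|\to0 .$$

The condition on $\varepsilon_n$ is essentially that the graph be connected. Theorem 4.1 also controls the predicted class: $u_n$ and $u$ have the same sign wherever $|u|$ exceeds the stated bound.

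### 4.2 Graph Structure and the Optimal Rate

**Theorem 4.3 (Two-Sided Error Profile).** In the setting of Theorem 4.1, suppose the vertices are i.i.d. and let $\mathcal R=\mathbb E[\mathrm{Err}\,\mathbf 1_{\mathcal G}]$. Then
$$\mathcal R\lesssim\min\Big\{\varepsilon+\kappa,\ \ \varepsilon^{-\gamma}\Big(\varepsilon+\frac{\log n}{n\varepsilon^d}\Big)\Big\}.$$
If $\Omega$ is a Euclidean domain, then also
$$\mathcal R\gtrsim\varepsilon+\frac1{n\varepsilon^d}.$$
On a domain, therefore, $\mathcal R\asymp\varepsilon$ whenever $n\varepsilon^{d+2}\ge\log n$. The infimum of $\mathcal R$ over admissible bandwidths is $n^{-1/(d+1)+o(1)}$, and $\varepsilon=n^{-1/(d+1)}$ attains this order.

The two terms have different origins. The term $\varepsilon$ comes from edges that are missing at the boundary. The term $1/(n\varepsilon^d)$ comes from random variation among neighbourhoods. Both lower the effective conductivity of the graph, so they cannot cancel. The best bandwidth lies below $n^{-1/(d+2)}$, the scale at which the graph Laplacian stops being pointwise consistent.

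**Remark 4.4.** The lower bound holds for every smooth domain, density and nonconstant labelling. It concerns Poisson learning itself and is not a minimax bound over all algorithms.

### 4.3 Effect of Stacking Layers

Starting from $u^{(0)}=0$, consider the linear propagation layers
$$u^{(k+1)}(i)=u^{(k)}(i)+\frac{\sigma\varepsilon^2}{4\deg_i}\Big(\sum_jb_j\,n\mathbf 1_{i(j)}-Lu^{(k)}\Big)(i).$$
This is a damped form of the iteration used by Calder et al. (2020).

**Proposition 4.5 (Depth).** On $\mathcal G$, we have $\|u^{(k)}-u_n\|_1\lesssim\varepsilon^2$ for all $k\ge C\varepsilon^{-2}\log(1/\varepsilon)$.

All the $L^1$ bounds above therefore hold at finite depth. Every layer injects the labels again, so additional depth does not cause over-smoothing.

## 5. Conclusion and Discussion

### 5.1 Conclusion

Poisson learning converges uniformly away from its labels for all bandwidths above the connectivity scale. On a bounded domain, its best achievable $L^1$ error is $n^{-1/(d+1)+o(1)}$.

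### 5.2 Future Work

We have not removed the factors $\varepsilon^{-\gamma}$ and $\log n$ for small bandwidths. On closed manifolds there is no boundary layer, and we do not claim that our upper bound is sharp there. Growing numbers of labels and nearest-neighbour graphs are also outside our analysis.

## References

- Agmon, S., Douglis, A., Nirenberg, L. (1959). Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions I. *Comm. Pure Appl. Math.* 12.
- Armstrong, S., Venkatraman, R. (2023). Quantitative homogenization and large-scale regularity of Poisson point clouds. Preprint.
- Aronszajn, N. (1957). A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order. *J. Math. Pures Appl.* 36.
- Aubin, T. (1998). *Some Nonlinear Problems in Riemannian Geometry.* Springer.
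- Bungert, L., Calder, J., Mihailescu, M., Houssou, K., Yuan, A. (2024). Convergence rates for Poisson learning to a Poisson equation with measure data. arXiv:2407.06783.
- Burago, D., Ivanov, S., Kurylev, Y. (2014). A graph discretization of the Laplace–Beltrami operator. *J. Spectral Theory* 4.
- Calder, J., Cook, B., Thorpe, M., Slepčev, D. (2020). Poisson learning: graph based semi-supervised learning at very low label rates. *ICML*; arXiv:2006.11184.
- Calder, J., García Trillos, N. (2022). Improved spectral convergence rates for graph Laplacians on ε-graphs and k-NN graphs. *Appl. Comput. Harmon. Anal.* 60.
- Calder, J., García Trillos, N., Lewicka, M. (2022). Lipschitz regularity of graph Laplacians on random data clouds. *SIAM J. Math. Anal.* 54.
- Calder, J., Slepčev, D., Thorpe, M. (2023). Rates of convergence for Laplacian semi-supervised learning with low labeling rates. arXiv:2006.02765.
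- Casas, E. (1985). $L^2$ estimates for the finite element method for the Dirichlet problem with singular data. *Numer. Math.* 47.
- Gupta, P., Tran, H.-S., Ghosh, S. (2026). Sampling with graph wavelet kernels: optimality and adaptivity to regularity and geometry. arXiv:2611.29992.
- Mercer, S., van Gennip, Y. (2026). Uniform Sobolev inequalities on geometric graphs. arXiv:2607.16948.
- Nadler, B., Srebro, N., Zhou, X. (2009). Semi-supervised learning with the graph Laplacian: the limit of infinite unlabelled data. *NeurIPS*.
- Nash, J. (1958). Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.* 80.
- Scott, R. (1973). Finite element convergence for singular data. *Numer. Math.* 21.
- Stein, E. (1970). *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory.* Princeton.
- Su, J., Wu, C. (2025). On the interplay between graph structure and learning algorithms in graph neural networks. *ICML*; arXiv:2508.14338.
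- Zhu, X., Ghahramani, Z., Lafferty, J. (2003). Semi-supervised learning using Gaussian fields and harmonic functions. *ICML*.

## Appendix A. Preliminaries and Useful Lemmas

Throughout, $p\in(d,\infty)$ and $q=p/(p-1)$, so that $1<q<d/(d-1)\le2$. We write $B(x,t)$ for Euclidean balls intersected with $\Omega$. The set $\Omega_t$ consists of the points within distance $t$ of $\partial\Omega$, and is empty if there is no boundary.

Fix a small $\ell_0\le1$, less than a quarter of the distances between labelled points and from $\Gamma$ to $\partial\Omega$. Set $\ell(x)=\min\{\operatorname{dist}(x,\Gamma),\ell_0\}$. Define
$$\mathcal E_n(v,v')=\langle v,Lv'\rangle=\frac1{\sigma n^2\varepsilon^2}\sum_{i,j}w_{ij}(v_i-v_j)(v_i'-v_j'),$$
$$\|Dv\|_r^r=\frac1{n^2}\sum_{i,j}w_{ij}\Big|\frac{v_i-v_j}\varepsilon\Big|^r .$$

### A.1 Continuum facts

Let $\mathcal L\varphi=-\rho^{-1}\operatorname{div}(\rho^2\nabla\varphi)$. We use the following standard results (Agmon et al., 1959; Aubin, 1998; Aronszajn, 1957).

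- **(E1)** The solution $u$ belongs to $W^{1,q}$, is smooth on $\Omega\setminus\Gamma$, and satisfies $\partial_\nu u=0$ on $\partial\Omega$. Also $|\nabla^ku|\lesssim\ell^{2-d-k}$ for $k=1,2$, and $u\to\operatorname{sign}(b_j)\infty$ at $z_j$.
- **(E2)** If $\int f\,d\mu=0$, the problem $\mathcal L\varphi=f$, $\partial_\nu\varphi=0$ has a solution with $\|\varphi\|_{W^{2,p}}\lesssim\|f\|_{L^p}$. If $f$ is Hölder continuous, then $\|\varphi\|_{C^{2,\gamma}}\lesssim\|f\|_{C^\gamma}$. If $f$ is constant on $\Omega_{2t}$, then $\|\nabla^2\varphi\|_{L^\infty(\Omega_t)}\le C_t\|f\|_{L^p}$.
- **(E3)** A solution of $\mathcal L\varphi=0$ on a connected open set is constant if it is constant on a nonempty open subset.

For $\varepsilon\le R\le\ell_0$, use a cutoff near each $z_j$ to interpolate between $u$ and its value at one point at distance $R$ from $z_j$. This gives a smooth function $u^R$ that equals $u$ where $\ell\ge R$ and satisfies
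$$|u^R|+|\nabla u^R|\lesssim(\ell+R)^{1-d},\quad|\nabla^2u^R|\lesssim(\ell+R)^{-d},\quad|u-u^R|\lesssim R\,\ell^{1-d}.\tag{1}$$

For $x\notin\Omega_\varepsilon$, write points within $\varepsilon$ of $x$ as $y=\exp_x(\varepsilon\zeta)$ with $|\zeta|\le2$. Then
$$dy=\varepsilon^d(1+O(\varepsilon^2))d\zeta,\quad y-x=\varepsilon\zeta+O(\varepsilon^2),\quad\big|\eta(|x-y|/\varepsilon)-\eta(|\zeta|)\big|\le\eta^*(|\zeta|).\tag{2}$$
Here $\eta^*(s)$ is the variation of $\eta$ on $[(1-C\varepsilon^2)s,s]$, so $\int\eta^*(|\zeta|)d\zeta\lesssim\varepsilon^2$. On a Euclidean domain these error terms vanish. By symmetry, for $x\notin\Omega_\varepsilon$,
$$\int\eta_\varepsilon(x,y)d\mu(y)=\rho(x)+O(\varepsilon),\qquad\beta(x):=\int\eta_\varepsilon(x,y)(y-x)d\mu(y)=O(\varepsilon^2).\tag{3}$$

### A.2 Cells

Take a maximal $\varepsilon/8$-separated set $\{c_a\}\subset\Omega$, with Voronoi cells $V_a$. Each cell has diameter at most $\varepsilon/4$ and volume $\asymp\varepsilon^d$. Let $\mu_n$ be the empirical measure of the vertices.

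**Lemma A.1.** With probability at least $1-n^{-4}$, the following hold for all $a,b,i$:

- **(G1)** $\mu_n(V_a)=(1+O(\kappa))\mu(V_a)$.
- **(G2)** $\int_{V_b}\eta_\varepsilon(x_i,y)\big(1,\frac{y-x_i}\varepsilon\big)\,d(\mu_n-\mu)(y)=O(\kappa)$.
- **(G3)** $\iint_{V_a\times V_b}\eta_\varepsilon(x,y)\frac{x-y}\varepsilon\,d(\mu_n^{\otimes2}-\mu^{\otimes2})=O(\kappa\varepsilon^d)$.

*Proof.* Bernstein's inequality gives (G1). Conditionally on $x_i$, it also gives (G2), since the summands have size and variance $O(\varepsilon^{-d})$. For (G3), first replace the inner sum by its mean using (G2). The outer summands are then bounded and have variance $O(\varepsilon^d)$, so Bernstein's inequality applies again. Take a union bound over $O(n^2)$ events. The diagonal terms and the at most $m$ deterministic vertices cause relative errors $O(1/(n\varepsilon^d))$. ∎

This is the event $\mathcal G$, and we work on it unless stated otherwise. On it, $\deg_i\asymp1$.

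For a graph function $v$, let $v_a$ be its average over the vertices in $V_a$, and let $\bar v=\sum_av_a\mathbf 1_{V_a}$. Let $\pi_a$ be the partition of unity obtained by normalizing the functions $(1-4|x-c_a|/\varepsilon)_+$. Put
$$Iv=\sum_av_a\pi_a,\qquad o_a=\max\{|v_a-v_b|/\varepsilon:\ |c_a-c_b|\le2\varepsilon\}.$$

**Lemma A.2.** For $1\le r\le2$, we have $\|\bar v\|_r\asymp\|\bar v\|_{L^r}$, $\|Iv\|_{L^r}\lesssim\|v\|_r$, and
$$\varepsilon^{-1}\|v-\bar v\|_r+\varepsilon^{-1}\|Iv-\bar v\|_{L^r}+\|\nabla Iv\|_{L^r}+\Big(\varepsilon^d\sum_ao_a^r\Big)^{1/r}\lesssim\|Dv\|_r .$$

*Proof.* The first two claims follow from (G1) and Jensen's inequality. If two cells coincide or touch, every weight between them is $\gtrsim\varepsilon^{-d}$. Jensen's inequality then bounds $\varepsilon^d|v_a-v_b|^r$ by a constant times $n^{-2}\sum w_{ij}|v_i-v_j|^r$, summed over these two cells. The same argument bounds the contribution of one cell to $\|v-\bar v\|_r^r$.

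Centres within $2\varepsilon$ of each other are joined by a path of length $O(\varepsilon)$ in $\Omega$, and hence by a chain of $O(1)$ touching cells. This bounds the sum of the $o_a^r$. Finally, $|Iv-\bar v|\le\varepsilon o_a$ and $|\nabla Iv|\lesssim o_a$ on $V_a$. ∎

Apply the Poincaré and Nash inequalities on $\Omega$ to $Iv$. Lemma A.2 yields
$$\|v-\langle v,1\rangle\|_2^2\lesssim\mathcal E_n(v,v),\qquad\|v\|_2^2\lesssim h^2\mathcal E_n(v,v)+h^{-d}\|v\|_1^2\quad(\varepsilon\le h\le1).\tag{4}$$
In particular, the graph is connected and its spectral gap is $\gtrsim1$.

### A.3 Spectral decay and stacked propagation

**Lemma A.3.** Let $U$ be a set of vertices and let $L_U$ be the principal submatrix of $L$ on $U$. Let $g\ge0$ be supported in $U$, with $\langle g,1\rangle=1$ and $\|g\|_\infty\lesssim\varepsilon^{-d}$. Put $g_t=e^{-tL_U}g$, extended by zero. For $0<t\le1$,
$$\|g_t\|_2^2\lesssim t^{-d/2},\qquad\int_0^t\big(\|g_s\|_q+\|Dg_s\|_q\big)ds\lesssim t^{(1-d/p)/2}.$$

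When $U$ contains every vertex, the first bound says that the spectral mass of $g$ below any level $\lambda\ge1$ is $O(\lambda^{d/2})$.

*Proof.* The semigroup preserves positivity and does not increase mass. Let $y(t)=\|g_t\|_2^2$, so that $y'=-2\mathcal E_n(g_t,g_t)$. Choose a large constant $K$ with $y(0)\le K\varepsilon^{-d}$. While $y\ge K$, take $h=(K/y)^{1/d}\in[\varepsilon,1]$ in (4). This gives $y'\le-cy^{1+2/d}$ and proves the first bound. Interpolation with $\|g_t\|_1\le1$ gives $\|g_t\|_q\lesssim t^{-d/(2p)}$.

For $A,B\ge0$ not both zero,
$$(A-B)(A^{q-1}-B^{q-1})\ge(q-1)(A-B)^2(A+B)^{q-2}.$$
Hölder's inequality over the edges therefore gives
$$\|Dg_s\|_q^2\lesssim\mathcal E_n(g_s,g_s^{q-1})\,\|g_s\|_q^{2-q}=-\frac12\frac d{ds}\|g_s\|_q^2 .$$
By Cauchy–Schwarz,
$$\int_{t/2}^t\|Dg_s\|_q\,ds\lesssim\sqrt t\,\|g_{t/2}\|_q\lesssim t^{(1-d/p)/2}.$$
The exponent is positive, so we may sum over dyadic intervals. ∎

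### A.4 Removing the spikes

Define $g^i(j)=w_{ij}/\deg_i$ and $\tau_i=\sigma\varepsilon^2/(2\deg_i)$. Then
$$v_i=\langle g^i,v\rangle+\tau_iLv(i),\qquad L(\tau_i\,n\mathbf 1_i)=n\mathbf 1_i-g^i .\tag{5}$$
Set
$$s_n=\sum_jb_j\tau_{i(j)}\,n\mathbf 1_{i(j)},\qquad v_n=\sum_jb_j\int_0^\infty\big(e^{-tL}g^{i(j)}-1\big)dt .$$
We have $Lv_n=\sum_jb_jg^{i(j)}$, so $Lv_n=0$ where $\ell>2\varepsilon$. By (5), $u_n-s_n-v_n$ is constant. Moreover $\|s_n\|_1\lesssim\varepsilon^2$ and $\langle\deg,s_n\rangle=0$.

Use Lemma A.3 for $t\le1$ and the spectral gap for $t\ge1$. This gives the uniform bound
$$\|v_n\|_q+\|Dv_n\|_q\lesssim1 .\tag{6}$$

## Appendix B. Consistency of the Graph Operator

For $\varphi\in W^{2,p}$ with $\partial_\nu\varphi=0$, define
$$N_p(\varphi)=\|\varphi\|_{W^{2,p}}+\|\nabla^2\varphi\|_{L^\infty(\Omega_{\sqrt\varepsilon})},\qquad\operatorname{Res}_\varphi(v)=\mathcal E_n(\varphi,v)-\int\bar v\,\mathcal L\varphi\,d\mu .$$
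The residual is linear in $v$ and vanishes on constants. The population versions of $L$ and $\mathcal E_n$ are
$$\mathcal L_\varepsilon\varphi(x)=\frac2{\sigma\varepsilon^2}\int\eta_\varepsilon(x,y)(\varphi(x)-\varphi(y))d\mu(y),\qquad\mathcal E_\varepsilon(\varphi,\psi)=\int\psi\,\mathcal L_\varepsilon\varphi\,d\mu .$$

**Lemma B.1.** For every such $\varphi$, every Lipschitz function $\psi$ and every graph function $v$,
$$\Big|\mathcal E_\varepsilon(\varphi,\psi)-\int\psi\,\mathcal L\varphi\,d\mu\Big|\lesssim\varepsilon N_p(\varphi)\|\psi\|_{W^{1,q}},\tag{7}$$
$$|\operatorname{Res}_\varphi(v)|\lesssim N_p(\varphi)\Big[\varepsilon\big(\|v\|_q+\|Dv\|_q\big)+\kappa\|Dv\|_1\Big].\tag{8}$$
Both $\varphi$ and $v$ may depend on the sample.

*Proof.* Normalize $N_p(\varphi)=1$, so that $\|\nabla\varphi\|_\infty\lesssim1$. For a large geometric constant $K$, define the function $M$ on each cell $V_a$ by
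$$M=M_a=1+\Big(\varepsilon^{-d}\int_{B(c_a,K\varepsilon)}|\nabla^2\varphi|^p\Big)^{1/p}.$$
Then $\|M\|_{L^p}+\|M\|_p\lesssim1$, and $M\lesssim1$ on $\Omega_{3\varepsilon}$. By Morrey's inequality, $\nabla\varphi$ oscillates by $O(\varepsilon M_a)$ within distance $O(\varepsilon)$ of $c_a$. Hence, for $x,x'\in V_a$ and $|x-y|\le\varepsilon$,
$$\varphi(y)-\varphi(x)=\nabla\varphi(x')\cdot(y-x)+O(\varepsilon^2M_a).\tag{9}$$

*Step 1: pointwise bounds.* We claim that $|\nabla\varphi\cdot\beta|\lesssim\varepsilon^2M$. Off $\Omega_\varepsilon$ this follows from (3).

For $x\in\Omega_\varepsilon$, let $\nu$ be the normal at the nearest boundary point. Within distance $\varepsilon$ of $x$, the domain differs from its tangent half-space by a set of volume $O(\varepsilon^{d+1})$. Thus $\beta(x)=O(\varepsilon)\nu+O(\varepsilon^2)$. The Neumann condition gives $\nabla\varphi(x)\cdot\nu=O(\varepsilon M)$, which proves the claim. With (9) and (G2), we obtain
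$$|\mathcal L_\varepsilon\varphi|\lesssim M,\qquad|L\varphi|\lesssim M+\kappa/\varepsilon .\tag{10}$$

*Step 2: proof of (7).* Let $\chi$ be a cutoff that vanishes on $\Omega_{2\varepsilon}$, equals one off $\Omega_{3\varepsilon}$, and has $|\nabla\chi|\lesssim1/\varepsilon$. The trace inequality gives $\int_{\Omega_{3\varepsilon}}|\psi|\lesssim\varepsilon\|\psi\|_{W^{1,1}}$. Both $\mathcal L_\varepsilon\varphi$ and $\mathcal L\varphi$ are bounded on this strip. So $(1-\chi)\psi$ contributes $O(\varepsilon\|\psi\|_{W^{1,1}})$.

For $W=\chi\psi$, use the symmetric form
$$\mathcal E_\varepsilon(\varphi,W)=\frac1{\sigma\varepsilon^2}\iint\eta_\varepsilon(x,y)(\varphi(y)-\varphi(x))(W(y)-W(x))\,d\mu\,d\mu .$$
Join $x$ to $y$ by the geodesic $y_s=\exp_x(s\varepsilon\zeta)$, with velocity $\varepsilon\zeta_s$. Every geodesic that meets the support of $W$ stays inside $\Omega$. We have
$$W(y)-W(x)=\varepsilon\int_0^1\nabla W(y_s)\cdot\zeta_s\,ds .$$
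For each $s$, we also have
$$\varphi(y)-\varphi(x)=\varepsilon\nabla\varphi(y_s)\cdot\zeta_s+O(\varepsilon^2M(y_s)),\qquad\rho(x)\rho(y)=\rho(y_s)^2+O(\varepsilon).$$
The geodesic flow preserves both $dx\,d\zeta$ and $|\zeta|$. Using (2) and changing variables gives
$$\mathcal E_\varepsilon(\varphi,W)=\frac1\sigma\iint\eta(|\zeta|)(\nabla\varphi\cdot\zeta)(\nabla W\cdot\zeta)\rho^2\,d\zeta\,dx+O\Big(\varepsilon\int M|\nabla W|\Big).$$
The main term equals $\int\nabla\varphi\cdot\nabla W\rho^2dx=\int W\mathcal L\varphi\,d\mu$. Hölder's inequality and the trace inequality give $\int M|\nabla W|\lesssim\|\psi\|_{W^{1,q}}$. This proves (7).

*Step 3: proof of (8).* By (10) and Lemma A.2,
$$|\mathcal E_n(\varphi,v-\bar v)|\lesssim\varepsilon\|Dv\|_q+\kappa\|Dv\|_1 .$$
Next, expand $\mathcal E_n(\varphi,\bar v)$ and $\mathcal E_\varepsilon(\varphi,\bar v)$ over pairs of cells. Apply (9) with $x'=c_a$, and then (G3). The two forms differ by
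$$O\Big(\varepsilon^d\sum_ao_a(\varepsilon M_a+\kappa)\Big)=O\big(\varepsilon\|Dv\|_q+\kappa\|Dv\|_1\big).$$
Finally, replacing $\bar v$ by $Iv$ in $\int\bar v(\mathcal L_\varepsilon\varphi-\mathcal L\varphi)d\mu$ costs $O(\varepsilon\|Dv\|_q)$, by (10) and Lemma A.2. Apply (7) with $\psi=Iv$. ∎

By (1), $N_p(u^R)\lesssim R^{-d+d/p}$. Also $\mathcal Lu^R=0$ where $\ell>R$. Hence every graph function $v$ supported in $\{\ell\ge R+2\varepsilon\}$ satisfies
$$|\mathcal E_n(u^\varepsilon,v)|=|\mathcal E_n(u^R,v)|\lesssim\delta R^{-d+d/p}\big(\|v\|_q+\|Dv\|_q\big).\tag{11}$$

## Appendix C. Proof of the Pointwise Error Profile

Take $p=d/(1-\gamma/2)$. Define the graph function $e=v_n-u^\varepsilon-c_0$, where the constant $c_0$ is chosen so that $\int\bar e\,d\mu=0$. By (1) and (6), $\|e\|_q+\|De\|_q\lesssim1$. Put $A=\|e\|_q$.

**Lemma C.1.** At every vertex, $|e(i)|\lesssim(A+\delta)(\ell(x_i)+\varepsilon)^{1-d-\gamma}$.

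*Proof.* Let
$$Z=\max_i(\ell(x_i)+\varepsilon)^{d-1+\gamma}|e(i)| .$$
Fix a vertex $i$ and write $\ell=\ell(x_i)$. From (1), (5) and the equation for $v_n$,
$$|e(i)-\langle g^i,e\rangle|\lesssim\varepsilon(\ell+\varepsilon)^{1-d}.\tag{12}$$
Let $\theta\le1/8$ be a small constant, to be chosen below.

*Case I: $\ell\le\varepsilon/\theta$.* Hölder's inequality gives $|\langle g^i,e\rangle|\lesssim\varepsilon^{-d+d/p}A$. With (12), this gives the required bound, with a constant depending on $\theta$.

*Case II: $\ell>\varepsilon/\theta$.* Choose $p_1>d$ so large that $d/(1-d/p_1)\le d+\gamma/2$, and let $q_1$ be its conjugate exponent. Apply Lemma A.3 with $U$ the set of vertices in $B(x_i,\ell/4)$, with $g=g^i$, and with $t=(\theta\ell)^{2/(1-d/p_1)}$. The function $H=\int_0^tg_s\,ds$ satisfies
$$\|H\|_{q_1}+\|DH\|_{q_1}\lesssim\theta\ell,\qquad LH=g^i-g_t-\omega .$$
Here $\omega\ge0$ is supported on the vertices outside $U$ that are adjacent to $U$.

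Test this equation against $x\mapsto|x-x_i|$. This gives
$$\tfrac\ell4\langle\omega,1\rangle\le\varepsilon+C\|DH\|_1,\qquad\text{so}\qquad\langle\omega,1\rangle\lesssim\theta .$$
Now test it against $e$:
$$\langle g^i,e\rangle=\langle g_t,e\rangle+\langle\omega,e\rangle+\mathcal E_n(H,e).$$
Let $S$ be the maximum of $|e|$ on $B(x_i,\ell/2)$. We bound the three terms in turn.

- Since $\|e\mathbf 1_U\|_1\lesssim\ell^{d/p}A$, we have
$$|\langle g_t,e\rangle|\lesssim t^{-d/4}\big(S\|e\mathbf 1_U\|_1\big)^{1/2}\lesssim\theta S+C_\theta\ell^{1-d-\gamma}A .$$
- The bound on the mass of $\omega$ gives $|\langle\omega,e\rangle|\lesssim\theta S$.
- Since $Lv_n=0$ on $U$, we have $\mathcal E_n(H,e)=-\mathcal E_n(H,u^\varepsilon)$. By (11) with exponent $p_1$ and $R=\ell/2$, this is $O(\delta\ell^{1-d})$.

Also $S\le2^dZ(\ell+\varepsilon)^{1-d-\gamma}$. Combining both cases gives $Z\le C\theta Z+C_\theta(A+\delta)$, where $C$ does not depend on $\theta$. Choose $\theta$ with $C\theta\le1/2$. ∎

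**Lemma C.2.** We have $A\lesssim\delta$.

*Proof.* Let $\varphi\in W^{2,p}$ satisfy the Neumann condition. Then
$$\mathcal E_n(v_n,\varphi)=\sum_jb_j\langle g^{i(j)},\varphi\rangle=\sum_jb_j\varphi(z_j)+O(\varepsilon\|\nabla\varphi\|_\infty).$$
The equation for $u$ gives $\int u\,\mathcal L\varphi\,d\mu=\sum_jb_j\varphi(z_j)$. By (1), $\|\overline{u^\varepsilon}-u\|_{L^q}\lesssim\varepsilon$. Therefore
$$\int\bar e\,\mathcal L\varphi\,d\mu=-\operatorname{Res}_\varphi(v_n)+O(\varepsilon\|\varphi\|_{W^{2,p}}).\tag{13}$$

Fix a small constant $t>0$, and assume $\sqrt\varepsilon\le t$. Take any $f$ that vanishes on $\Omega_{2t}$ and has $\|f\|_{L^p}\le1$. Solve $\mathcal L\varphi=f-\int f\,d\mu$. By (E2), $N_p(\varphi)\le C_t$. Since $\bar e$ has mean zero, (6), (8) and (13) give $|\int\bar ef\,d\mu|\le C_t\delta$. By duality,
$$\|\bar e\|_{L^q(\Omega\setminus\Omega_{2t})}\le C_t\delta .$$
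The strip $\Omega_{2t}$ is separated from $\Gamma$. Lemma C.1 thus gives $\|\bar e\|_{L^q(\Omega_{2t})}\le Ct^{1/q}(A+\delta)$, with $C$ independent of $t$. Since $\|e-\bar e\|_q\lesssim\varepsilon$, we conclude that $A\le C_t\delta+Ct^{1/q}A$. Choose $t$ small enough to absorb the last term. ∎

*Proof of Theorem 4.1.* Lemmas C.1 and C.2 give
$$|e(i)|\lesssim\delta(\ell(x_i)+\varepsilon)^{1-d-\gamma}.\tag{14}$$
Write $u_n=s_n+u^\varepsilon+e+c'$ with $c'$ constant. The normalization of $u_n$ implies
$$|c'|\lesssim\|e\|_1+|\langle\deg,u^\varepsilon\rangle| .\tag{15}$$
By (3) and (G2), $\deg_i=\rho(x_i)+O(\delta)$ off $\Omega_\varepsilon$. That strip contains an $O(\varepsilon)$ fraction of the vertices, and $u^\varepsilon$ is bounded on it. Summing over cells with (G1) and (1) gives
$$\langle\deg,u^\varepsilon\rangle=\int u\rho^2dx+O(\delta)=O(\delta).$$
Hence $|c'|\lesssim\delta$. Where $\ell\ge2\varepsilon$, we have $u_n-u=e+c'$, so the pointwise bound follows. Summing it over cells gives $\mathrm{Err}\lesssim\delta$, because $\gamma<1$. ∎

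## Appendix D. Proof of the Two-Sided Error Profile

In this appendix the vertices are i.i.d.

### D.1 Upper bound

The bound $\varepsilon+\kappa$ is part of Theorem 4.1. For the second bound we need two lemmas.

**Lemma D.1.** On $\mathcal G$, we have $\|De\|_1\lesssim\delta\varepsilon^{-\gamma}$.

*Proof.* By (14), the edges within distance $O(\varepsilon)$ of $\Gamma$ contribute $O(\delta\varepsilon^{-\gamma})$.

Now take $R=2^{-k}\ell_0\ge100\varepsilon$. Let $\chi$ be an $O(1/R)$-Lipschitz cutoff that equals one on $\{R/4\le\ell\le2R\}$ and vanishes off $\{R/8<\ell<4R\}$. Put $X=\|D(\chi e)\|_2$ and $T=\delta R^{-d/2-\gamma}$. Expanding each edge term gives the identity
$$X^2=\sigma\mathcal E_n(e,\chi^2e)+\frac1{n^2\varepsilon^2}\sum_{i,j}w_{ij}e_ie_j(\chi_i-\chi_j)^2 .$$
The last sum is $O(T^2)$ by (14). Since $Lv_n=0$ on the support of $\chi$, estimate (11) and Hölder's inequality give
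$$|\mathcal E_n(e,\chi^2e)|\lesssim\delta R^{-d+d/p}R^{d/q-d/2}(X+T)=\delta R^{-d/2}(X+T).$$
Thus $X\lesssim T$. The edges that meet $\{R/2\le\ell\le R\}$ therefore contribute $O(R^{d/2}X)=O(\delta R^{-\gamma})$ to $\|De\|_1$. Sum over $R$. ∎

We next use an elementary moment bound. If $|h(x,y)|\le\varepsilon^{-d}k(x)\mathbf 1\{|x-y|\le\varepsilon\}$, then
$$\mathbb E\Big|\iint h\,d(\mu_n^{\otimes2}-\mu^{\otimes2})\Big|\lesssim\frac{\|k\|_{L^2}}{\sqrt n}+\frac{\|k\|_{L^1}}{n\varepsilon^d}.\tag{16}$$
Indeed, both conditional means of $h$ have $L^2$ norm $O(\|k\|_{L^2})$, and $\mathbb Eh^2\lesssim\varepsilon^{-d}\|k\|_{L^2}^2$. The off-diagonal U-statistic thus has variance $O((n^{-1}+n^{-2}\varepsilon^{-d})\|k\|_{L^2}^2)$. The diagonal and the normalization give the second term. We also note that
$$n^{-1/2}\|(\ell+\varepsilon)^{1-d}\|_{L^2}\lesssim n^{-1/2}\varepsilon^{1-d/2}\sqrt{\log(1/\varepsilon)}\lesssim\varepsilon\kappa .\tag{17}$$

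**Lemma D.2.** There is a random variable $Y\ge0$ with $\mathbb EY\lesssim\varepsilon\log(1/\varepsilon)+\kappa^2$ and the following property. On $\mathcal G$, every $\varphi\in C^2$ with $\partial_\nu\varphi=0$ satisfies
$$|\operatorname{Res}_\varphi(u^\varepsilon)|\lesssim\|\varphi\|_{C^2}(\varepsilon+Y).$$

*Proof.* Normalize $\|\varphi\|_{C^2}=1$. Define a vector-valued measure by
$$J(Q)=\frac1{\sigma\varepsilon^2}\iint_{x\in Q}\eta_\varepsilon(x,y)(x-y)\big(u^\varepsilon(x)-u^\varepsilon(y)\big)\,d(\mu_n^{\otimes2}-\mu^{\otimes2}).$$
On $\mathcal G$ its total variation is $O(1)$, by (1). Estimates (1), (7) and (9) give
$$\operatorname{Res}_\varphi(u^\varepsilon)=\mathcal E_n(\varphi,u^\varepsilon)-\mathcal E_\varepsilon(\varphi,u^\varepsilon)+O(\varepsilon)=\int\nabla\varphi\cdot dJ+O(\varepsilon).$$

For $R_k=2^k\varepsilon$, $0\le k\le K$, with $R_K\asymp1$, construct Voronoi partitions as in Section A.2 at scale $R_k$. Let $\mathcal Q_k$ be the common refinement of levels $k$ and $k+1$, and let $\mathcal Q_K$ be the last partition. Approximate $\nabla\varphi$ at each level by its values at the centres. The finest approximation has error $O(\varepsilon)$. Successive approximations differ by a constant of size $O(R_k)$ on each $Q\in\mathcal Q_k$. Telescoping gives
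$$\Big|\int\nabla\varphi\cdot dJ\Big|\lesssim\varepsilon+Y,\qquad Y=\sum_kR_k\sum_{Q\in\mathcal Q_k}|J(Q)| .$$

Apply (16) to $J(Q)$ with envelope $C\mathbf 1_Q(\ell+\varepsilon)^{1-d}$. For the pieces at distance at least $R_k$ from $\Gamma$, the $L^2$ norms of these envelopes sum to $O(R_k^{-d/2})$. There are $O(1)$ other pieces, and (17) applies to them. Since $R_k^{1-d/2}\le\varepsilon^{1-d/2}$, level $k$ contributes $O(\varepsilon\kappa+R_k/(n\varepsilon^d))$ to $\mathbb EY$. Sum over $k$. ∎

*Proof of the upper bound.* Let $f=\sum_a\operatorname{sign}(e_a)\pi_a$. Then $|f|\le1$ and $|\nabla f|\lesssim1/\varepsilon$, so $\|f\|_{C^\gamma}\lesssim\varepsilon^{-\gamma}$. On $V_a$ we have $e_af\ge|e_a|-2\varepsilon o_a$, where $o_a$ is computed from $e$. Hence
$$\|e\|_1\lesssim\varepsilon+\Big|\int\bar ef\,d\mu\Big| .$$
Solve $\mathcal L\varphi=f-\int f\,d\mu$. By (E2), $\|\varphi\|_{C^2}\lesssim\varepsilon^{-\gamma}$. In (13), split
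$$\operatorname{Res}_\varphi(v_n)=\operatorname{Res}_\varphi(e)+\operatorname{Res}_\varphi(u^\varepsilon).$$
Bound the first term by (8) and Lemma D.1, and the second by Lemma D.2. This gives
$$\|e\|_1\lesssim\varepsilon^{-\gamma}\big(\varepsilon+\kappa\delta\varepsilon^{-\gamma}+Y\big).$$

By (15), $\mathrm{Err}\lesssim\|e\|_1+|\langle\deg,u^\varepsilon\rangle|$. The population version of $\langle\deg,u^\varepsilon\rangle$ is $O(\varepsilon)$, by (1) and (3). So (16) and (17) give $\mathbb E|\langle\deg,u^\varepsilon\rangle|\lesssim\varepsilon+\kappa^2$. Since $\kappa\delta\le\varepsilon+\kappa^2$, we obtain $\mathcal R\lesssim\varepsilon^{-2\gamma}(\varepsilon+\kappa^2)$. Replace $\gamma$ by $\gamma/2$. ∎

### D.2 Lower bound

Let $\Omega$ be a Euclidean domain.

*Step 1: $\nabla u$ does not vanish identically on $\partial\Omega$.* Otherwise, $u$ could be extended by a constant across a piece of the boundary as a solution. By (E3), it would be constant on the connected set $\Omega\setminus\Gamma$. This contradicts (E1).

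*Step 2: an energy inequality.* Choose a smooth compactly supported function $F_1$ that equals one on a neighbourhood of $u(\partial\Omega)$. Let $F'=F_1^2$, and set
$$\varphi=F(u),\qquad\chi=F_1(u)^2 .$$
By (E1), there is a fixed $R>0$ such that $\varphi$ is locally constant and $\chi=0$ on $\{\ell\le2R\}$. Put $\tilde u=u^R$ and $\tilde e=u_n-\tilde u$. Only vertices with $\ell\ge R$ contribute below. On $\mathcal G$, Theorem 4.1 gives $|\tilde e|\lesssim1$ at these vertices.

Define
$$X=\mathcal E_n(\tilde u,\varphi)-\int\nabla u\cdot\nabla\varphi\,\rho^2dx .$$
Both this integral and $\mathcal E_n(u_n,\varphi)$ equal $\sum_jb_j\varphi(z_j)$. Hence $X=-\mathcal E_n(\tilde e,\varphi)$.

On an edge $ij$, write $[v]=v_i-v_j$ and $\{v\}=(v_i+v_j)/2$. Let $\mathsf S(h)=(\sigma n^2\varepsilon^2)^{-1}\sum_{i,j}w_{ij}h_{ij}$. Since $\chi$ vanishes at the labelled vertices,
$$0=\mathcal E_n(u_n,\chi\tilde e)=\mathsf S(\{\chi\}[\tilde e]^2)+\mathsf S(\{\chi\}[\tilde u][\tilde e])+\mathsf S(\{\tilde e\}[\tilde u][\chi])+\mathsf S(\{\tilde e\}[\tilde e][\chi]).$$
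We estimate the last three terms.

- Since $[\varphi]=\{\chi\}[\tilde u]+O(\varepsilon^2)$, the second term is $-X+O(\mathrm{Err})$.
- The third term is $O(\mathrm{Err})$.
- Since $\chi$ is the square of a smooth function, $|[\chi]|\lesssim\varepsilon\{\chi\}^{1/2}$. By Young's inequality and $\tilde e^2\lesssim|\tilde e|$, the fourth term has absolute value at most half the first plus $O(\mathrm{Err})$.

Consequently,
$$C\,\mathrm{Err}\ge\tfrac12\mathsf S(\{\chi\}[\tilde e]^2)-X\qquad\text{on }\mathcal G.\tag{18}$$

*Step 3: the sampling term.* By Step 1, there is a fixed interior ball $B$ near which $\chi=1$ and $|\nabla u|\ge c>0$. On $B$ we have $L\tilde e=-L\tilde u$. Cauchy–Schwarz gives
$$\mathsf S(\{\chi\}[\tilde e]^2)\gtrsim W:=\frac1n\sum_{x_i\in B}\big(\varepsilon L\tilde u(i)\big)^2 .$$
Given $x_i\in B$, the quantity $\varepsilon L\tilde u(i)$ is $1/n$ times a sum of $n-1$ i.i.d. terms. Each term has mean $O(1)$ and second moment $\asymp\varepsilon^{-d}$. Thus $\mathbb EW\gtrsim1/(n\varepsilon^d)$.

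*Step 4: the boundary term.* We have $\mathbb E\,\mathcal E_n(\tilde u,\varphi)=(1-1/n)\mathcal E_\varepsilon(\tilde u,\varphi)$. Extend the functions smoothly beyond $\Omega$, and write pairs of points as $x\pm\varepsilon\zeta/2$. Taylor expansion about the midpoint gives
$$\mathcal E_\varepsilon(\tilde u,\varphi)=\frac1\sigma\int\eta(|\zeta|)\int_{\{x:\ x\pm\varepsilon\zeta/2\in\Omega\}}(\zeta\cdot\nabla\tilde u)(\zeta\cdot\nabla\varphi)\rho^2\,dx\,d\zeta+O(\varepsilon^2).$$
Up to volume $O(\varepsilon^2)$, the inner region is $\Omega$ minus a boundary layer of thickness $\varepsilon|\zeta\cdot\nu|/2$. On $\partial\Omega$, the vector $\nabla\varphi=\nabla u$ is tangential. Therefore
$$\mathbb EX=-\frac{\varepsilon}{2\sigma}\Big(\int\eta(|\zeta|)|\zeta_1|\zeta_2^2\,d\zeta\Big)\int_{\partial\Omega}|\nabla u|^2\rho^2+O(\varepsilon^2+1/n).$$
The coefficient of $\varepsilon$ is strictly negative by Step 1. Also $1/n\le\varepsilon^d\le\varepsilon^2$, so $-\mathbb EX\gtrsim\varepsilon$.

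*Step 5: conclusion.* For every sample, $|X|\lesssim\varepsilon^{-d}\le n$ and $W\lesssim\varepsilon^{-2d}\le n^2$. Discarding $\mathcal G^c$ therefore changes their expectations by $O(n^{-2})$. Taking expectations in (18) gives
$$\mathcal R\gtrsim\varepsilon+\frac1{n\varepsilon^d}.$$

The right side is at least $n^{-1/(d+1)}$ for every $\varepsilon$. At $\varepsilon=n^{-1/(d+1)}$, the upper bound is $O(n^{-(1-\gamma)/(d+1)}\log n)$ for every $\gamma\in(0,1)$. If $n\varepsilon^{d+2}\ge\log n$, then $\kappa\le\varepsilon$, and so $\mathcal R\asymp\varepsilon$. This completes the proof of Theorem 4.3. ∎

## Appendix E. Stacking Layers

*Proof of Proposition 4.5.* By (5), $u_n-u^{(k)}=P^ku_n$, where $Pv(i)=\frac12(v_i+\langle g^i,v\rangle)$. The matrix $P$ is stochastic and reversible for the weights $\deg_i\asymp1$, and its spectrum lies in $[0,1]$. Moreover,
$$\langle\deg\cdot v,(I-P)v\rangle=\frac{\sigma\varepsilon^2}4\,\mathcal E_n(v,v).$$
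By (4), its spectral gap is $\gtrsim\varepsilon^2$.

Split $u_n=s_n+(u_n-s_n)$. The operator $P$ contracts the degree-weighted $L^1$ norm, so $\|P^ks_n\|_1\lesssim\varepsilon^2$. The remainder has degree-weighted mean zero, and it is $O(\varepsilon^{-d})$ pointwise by (1), (14) and (15). Hence
$$\|u_n-u^{(k)}\|_1\lesssim\varepsilon^2+\varepsilon^{-d}e^{-c\varepsilon^2k},$$
which proves the claim. ∎
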